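# Envy and manipulation in the core of housing markets with fractional endowments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much fairness is compatible with the weak core of Yu and Zhang (2025a), which is defined for strict ordinal preferences and includes individual rationality. For every $n\ge 8$, there is an $n$-agent economy with equal endowments in which, at every weak core allocation, at least $n-6$ agents find their assignment strictly stochastically dominated by that of one other agent. In larger economies with equal endowments, this agent obtains the best object of almost all the others with $\Omega(\sqrt n)$ times their probability. If $O(\varepsilon^{-2})$ agents may have different endowments, the probabilities can be at least $1-\varepsilon$ against at most $\varepsilon$. At closely related profiles, almost all agents can manipulate any mechanism that selects from the weak core, with gains of the same size. Such dominance between equally endowed agents can always be avoided if individual rationality is relaxed by any positive amount. Without the relaxation, one of the $n-1$ inequalities that define no envy between equally endowed agents can always be guaranteed, and for $n\ge5$ two cannot.

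## 1 Introduction

This paper examines the limits of fairness in a fractional version of the housing market of Shapley and Scarf (1974). Agents own shares of objects, rank the objects strictly, and compare assignments by first-order stochastic dominance. Yu and Zhang (2025a) define the weak core of this market by two requirements. Every agent's assignment must dominate his endowment, which is individual rationality (IR). No coalition may be able to give each of its members a strictly dominating assignment out of its own endowments. They show that the weak core always has an element satisfying equal treatment of equals (ETE), and they give a four-agent economy in which no element satisfies equal-endowment no envy (EENE).

Much room is left between these two criteria, because stochastic dominance is incomplete. EENE fails as soon as two equally endowed agents receive assignments that one of them cannot compare. The standard weakening, following Bogomolnaia and Moulin (2001), excludes only *strong envy*, in which the other agent's assignment strictly dominates one's own. We call this criterion weak EENE. One might expect the weak core to accommodate it, since weak core allocations are obtained as limits of market equilibria, and no agent strongly envies an equally endowed agent in those equilibria.

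We show that the weak core can force strong envy on almost every agent, even when everyone owns an equal share of every object. Under equal division, the envied agent can receive $\Omega(\sqrt n)$ times as much of the others' best object as they do. With general endowments, he can receive nearly all of it. His preference differs from theirs only in the position of one object, so they can profit by imitating him. Consequently, for $n\ge8$, no mechanism that selects from the weak core is weakly strategy-proof, even under equal division. We also identify what can be guaranteed. Weak EENE becomes attainable when IR is relaxed by any positive amount. Under exact IR, one of the $n-1$ inequalities that define no envy can be guaranteed, but in general not two.

Our examples of strong envy share one idea. Most agents compete for an object $a$. Its suppliers can be made better off only if someone takes an unwanted object $c$ off their hands. IR forbids this for all competitors but one. Unless he is served in full, he can recruit suppliers into a blocking coalition by accepting some of their $c$. So he is served in full, and he ends up accepting none of it.

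The closest earlier study of these axioms under equal division is Basteck (2018). He proves that envy-freeness conflicts with the absence of strongly blocking coalitions, and that the latter is compatible with IR and sd-efficiency. Our results concern the weak form of envy-freeness, the number of agents affected and the size of the violation. Aziz (2015), answering a question of Athanassoglou and Sethuraman (2011), shows that IR, sd-efficiency and weak strategy-proofness are incompatible for some unequal endowments. Under equal division, the probabilistic serial mechanism has all three properties and is envy-free (Bogomolnaia and Moulin, 2001). Our impossibilities on that domain are therefore due to coalitional blocking.

Our blocking coalitions recruit poorly treated agents of each type, as in Debreu and Scarf (1963). The advantage of the envied agent is related to an observation of Braverman, Liu, Xue and Zhou (2026) about cardinal matching markets: with lexicographic prices, an agent who holds a higher currency treats goods priced in a lower one as free. Our negative results use no prices and apply to every weak core allocation of a finite economy. Our positive results adapt the limit argument of Basteck (2018) and Yu and Zhang (2025a). We leave open whether the factor $\sqrt n$ can be increased under equal division, and whether IR and blocking by pairs alone can force strong envy between equally endowed agents.

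## 2 Housing markets with fractional endowments

An economy consists of a set $I$ of $n\ge2$ agents, a set $O$ of $n$ objects, a strict preference $\succ_i$ over $O$ for each agent $i$, and a doubly stochastic matrix $\omega$ whose row $\omega_i$ is the endowment of $i$. The economy has **equal division** if every entry of $\omega$ is $1/n$. An **assignment** is a probability vector on $O$. An **allocation** is a doubly stochastic matrix $p$, whose row $p_i$ is the assignment of $i$.

For $1\le\ell\le n-1$, let $F_i(x,\ell)$ be the total amount of $i$'s $\ell$ best objects in the assignment $x$. We write $x\succsim_i^{sd}y$ if $F_i(x,\ell)\ge F_i(y,\ell)$ for all $\ell$, and $x\succ_i^{sd}y$ if in addition $x\ne y$.

An allocation $p$ is **individually rational** (IR) if $p_i\succsim_i^{sd}\omega_i$ for all $i$. It is **$\varepsilon$-IR** if $F_i(p_i,\ell)\ge F_i(\omega_i,\ell)-\varepsilon$ for all $i$ and $\ell$. It is **sd-efficient** if no allocation $p'\ne p$ has $p'_i\succsim_i^{sd}p_i$ for all $i$. It satisfies **ETE** if agents with the same endowment and the same preference receive the same assignment.

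For an ordered pair of agents $i,j$ with $\omega_i=\omega_j$, consider the inequalities

$$F_i(p_i,\ell)\ge F_i(p_j,\ell),\qquad \ell=1,\dots,n-1. \tag{1}$$

**EENE** requires all of them for every such pair. **1-EENE** requires at least one of them for every such pair, and **2-EENE** at least two. Agent $i$ **strongly envies** $j$ if $p_j\succ_i^{sd}p_i$. **Weak EENE** requires that nobody strongly envy an agent with the same endowment. EENE implies weak EENE, which implies 1-EENE.

## 3 Main result

The first definition is that of Yu and Zhang (2025a).

**Definition 1.** A coalition $C$ of at least two agents **strongly blocks** an allocation $p$ if there are assignments $(p'_i)_{i\in C}$ with $\sum_{i\in C}p'_i=\sum_{i\in C}\omega_i$ and $p'_i\succ_i^{sd}p_i$ for all $i\in C$. The **weak core** is the set of IR allocations that no coalition strongly blocks.

The assignments $p'_i$ extend to an allocation by leaving the other agents with their endowments.

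**Definition 2.** Fix the endowments. A **weak core mechanism** selects, for every reported preference profile, an element of the weak core at that profile. An agent can **strongly manipulate** it at a profile if, by changing only his own report, he obtains an assignment that strictly dominates his original one under his true preference. The mechanism is **weakly strategy-proof** if this never happens.

**Theorem 1.** *In housing markets with fractional endowments and strict preferences:*

1. *For every $n\ge8$, there is an equal-division economy with an agent $j$ whom at least $n-6$ agents strongly envy in every element of the weak core.*

2. *For all integers $m\ge2$ and $n\ge200m^2$, there is an equal-division economy with an agent $j$ and an object $a$ such that the following holds in every element of the weak core. Agent $j$ receives $m/n$ of $a$, while at least $n-6m$ agents rank $a$ first, receive less than $2/n$ of it, and strongly envy $j$.*

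3. *For every integer $r\ge3$ and infinitely many $n$, there is an economy with an agent $j$ and an object $a$ such that the following holds in every element of the weak core. Agent $j$ receives $1-1/r$ of $a$, while at least $n-201r^2$ agents have the same endowment as $j$, rank $a$ first, receive at most $1/r$ of it, and strongly envy $j$.*

4. *For the endowments in each of the first three statements, there is a profile at which every weak core mechanism can be strongly manipulated by at least $n-6$, $n-6m$ and $n-201r^2$ agents, respectively. In the second case, a manipulator raises his share of his best object from less than $2/n$ to $m/n$. In the third, he raises it from at most $1/r$ to $1-1/r$.*

5. *For every $\varepsilon>0$, every economy has an $\varepsilon$-IR, sd-efficient allocation that satisfies ETE and weak EENE and is not strongly blocked.*

6. *The weak core always contains an sd-efficient element satisfying ETE and 1-EENE. For every $n\ge5$, there is an economy in which every element of the weak core violates 2-EENE.*

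## 4 Proof of Theorem 1

In Sections 4.1–4.4, all agents rank a set $Z$ of objects at the bottom, in a common order. In an IR allocation, nobody receives more of a final segment of this order than he owns. Since the totals agree, everyone receives exactly his endowment of each object in $Z$. Members of our blocking coalitions also keep these shares, so we omit $Z$ when describing assignments.

### 4.1 Proof of the first statement

Let $O=\{a,b,c\}\cup Z$, with equal division. The agents and their preferences are as follows.

| Agents | Number | Preference |
|---|---|---|
| $M$ | $n-4$ | $a\succ b\succ c$ |
| $j$ | $1$ | $a\succ c\succ b$ |
| $K$ | $3$ | $b\succ a\succ c$ |

We measure amounts in units of $1/n$ and write an assignment as the triple of its amounts of $a$, $b$ and $c$. Everyone owns $(1,1,1)$.

**Every element of the weak core gives $j$ the assignment $(2,0,1)$.**

Let $p$ be IR. For $h\ne j$, put $t_h=1-p_{h,c}$, which is nonnegative by IR. Then $p_{j,c}=1+\sum_{h\neq j} t_h$, and hence

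$$\sigma:=2-p_{j,a}=p_{j,b}+\sum_{h\ne j}t_h\ge0 .$$

IR for $j$ gives $\sigma\le1$. If $\sigma=0$, then $p_j=(2,0,1)$. We suppose that $\sigma>0$ and find a strongly blocking coalition. Note that $(2-s,0,1+s)\succ_j^{sd}p_j$ whenever $0\le s<\sigma$.

Suppose first that $t_k=0$ for some $k\in K$. Take $s\in(0,\sigma)$. The pair $\{j,k\}$ can give $(2-s,0,1+s)$ to $j$ and $(s,2,1-s)$ to $k$. Agent $k$ receives at least as much $b$ as before and strictly less $c$. So the pair strongly blocks $p$.

Suppose next that $t_k>0$ for all $k\in K$. Let $K'$ consist of any two members of $K$, and let $M'$ consist of two members of $M$ who receive the least $a$. The agents in $M$ receive at most $|M|+2+\sigma$ of $a$ in total, and $|M|\ge4$. Therefore

$$\sum_{i\in M'}p_{i,a}\le3+\sigma/2. \tag{2}$$

Because one member of $K$ is left out, $\sum_{h\in K'\cup M'}t_h<\sigma$. Choose numbers $t'_h>t_h$ for $h\in K'\cup M'$ whose sum $s$ lies in $(\sigma/2,\sigma)$. Each is less than $1$. Then choose numbers $y_i$ for $i\in M'$ with

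$$p_{i,a}\le y_i\le2+t'_i,\qquad \sum_{i\in M'}y_i=3+s .$$

This is possible because $p_{i,a}\le 2+t_i$, the lower bounds sum to less than $3+s$ by (2), and the upper bounds sum to more than $4$. Now assign

- $(2-s,\ 0,\ 1+s)$ to $j$;
- $(0,\ 2+t'_k,\ 1-t'_k)$ to each $k\in K'$;
- $(y_i,\ 2+t'_i-y_i,\ 1-t'_i)$ to each $i\in M'$.

These five assignments sum to $(5,5,5)$. Each member of $K'\cup M'$ receives at least as much of his best object as before and strictly less $c$. So $\{j\}\cup K'\cup M'$ strongly blocks $p$.

**At least $n-6$ agents strongly envy $j$.**

In the weak core, $\sigma=0$, so every $t_h$ is zero. Each $i\in M$ receives $(1+g_i,1-g_i,1)$, where $0\le g_i\le1$ and $\sum_{i\in M}g_i\le2$. At most two members of $M$ have $g_i=1$. All the others strongly envy $j$. $\square$

### 4.2 Proof of the second statement

Let $O=\{o_1,\dots,o_m,c\}\cup Z$, with equal division and $a=o_1$. We again use units of $1/n$, so that everyone owns one unit of each object.

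| Agents | Number | Preference |
|---|---|---|
| $M$ | $n-3m-1$ | $o_1\succ o_2\succ\dots\succ o_m\succ c$ |
| $j$ | $1$ | $o_1\succ c\succ o_2\succ\dots\succ o_m$ |
| $K$ | $3m$ | $o_m\succ o_1\succ\dots\succ o_{m-1}\succ c$ |

**Every element of the weak core gives $j$ exactly $m$ units of $o_1$ and one unit of $c$.**

Let $p$ be IR. Put $t_h=1-p_{h,c}\in[0,1]$ for $h\ne j$, and $\sigma=m-p_{j,o_1}$. As before,

$$\sum_{h\ne j}t_h\le\sigma\le m-1 .$$

If $\sigma=0$, then $j$ has the stated assignment. Suppose that $\sigma>0$.

*Choosing the coalition.* Let $E$ be the set of agents $h\neq j$ with $t_h=1$. If there is none, let $E$ consist of one agent with the largest $t_h$. Then $|E|\le m-1$. For the agents outside $E\cup\{j\}$, each $t_h$ is less than $1$ and their sum is less than $\sigma$. Choose $K'\subseteq K\setminus E$ with $|K'|=2m$.

For $i\in M$ and $1\le\ell\le m-1$, let $g_i(\ell)=F_i(p_i,\ell)-\ell$ be $i$'s gain in his $\ell$ best objects. IR and feasibility give

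$$0\le g_i(\ell)\le m,\qquad \sum_{i\in M}g_i(\ell)\le(3m+1)\ell\le4m\ell .$$

We claim that some $M'\subseteq M\setminus E$ satisfies

$$|M'|\ge2m^2,\qquad \sum_{i\in M'}g_i(\ell)\le m\ell\quad(1\le \ell\le m-1). \tag{3}$$

Include each member of $M\setminus E$ in $M'$ independently with probability $1/48$, and let $X_\ell=\sum_{i\in M'}g_i(\ell)/m$. Since $4^x\le1+3x$ on $[0,1]$,

$$\mathbb E\big[4^{X_\ell}\big]\le\prod_{i\in M\setminus E}\Big(1+\frac{g_i(\ell)}{16m}\Big)\le\exp(\ell/4)<(4/3)^\ell .$$

Markov's inequality gives $\Pr(X_\ell>\ell)<3^{-\ell}$, and these probabilities sum to less than $1/2$. Also $|M\setminus E|\ge n-4m\ge192m^2$, so $|M'|$ has mean $\mu\ge4m^2$ and variance at most $\mu$. Chebyshev's inequality gives $\Pr(|M'|<2m^2)\le4/\mu\le1/4$. Thus (3) holds with positive probability. Fix such a set $M'$.

*Dividing its endowments.* The coalition $\{j\}\cup K'\cup M'$ owns $N=1+2m+|M'|$ units of each object. Choose $t'_h\in(t_h,1)$ for $h\in K'\cup M'$, with sum $s<\sigma$. Give

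- $m-s$ units of $o_1$ and $1+s$ units of $c$ to $j$;
- $m+t'_k$ units of $o_m$ and $1-t'_k$ units of $c$ to each $k\in K'$;
- $1-t'_i$ units of $c$ to each $i\in M'$.

This uses exactly $N$ units of $c$, and it strictly improves $j$ and every member of $K'$. Let $Y$ be the remaining vector of amounts of $o_1,\dots,o_m$. It is nonnegative because $N>2m(m+1)$. Its total is $\sum_{i\in M'}(m+t'_i)$.

For $i\in M'$, let $q_i$ be the restriction of $p_i$ to $o_1,\dots,o_m$, with $t'_i-t_i$ added to the amount of $o_m$. Then $Q=\sum_{i\in M'}q_i$ has the same total as $Y$. For $\ell\le m-1$, (3) gives

$$Y_1+\dots+Y_\ell=\ell N-m+s\ \ge\ \ell|M'|+m\ell\ \ge\ Q_1+\dots+Q_\ell .$$

Lay out $Y$ and $Q$ along the same interval, each in the order $o_1,\dots,o_m$. At every point, the members of $M$ find the object in $Y$ at least as good as the object in $Q$. Give each $i\in M'$ the part of $Y$ that lies over his part $q_i$ of $Q$. His new assignment dominates $p_i$, and it does so strictly because it contains less $c$. So the coalition strongly blocks $p$.

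**At least $n-6m$ agents receive less than two units of $o_1$ and strongly envy $j$.**

In the weak core, everyone receives one unit of $c$, and $\sum_{i\in M}g_i(1)\le2m+1$. Hence at least $|M|-(2m+1)\ge n-6m$ members of $M$ receive less than two units of $o_1$. Each of them strongly envies $j$, who has the same amount of $c$ and has all his other $m\ge2$ units in $o_1$. $\square$

### 4.3 Proof of the third statement

Put $\kappa=24r$ and $w=1/\kappa$, and let $N$ be any positive multiple of $r$. The agents are $j$, a set $M$ of $N-1$ agents, sellers $k_1,\dots,k_\kappa$, and groups $H_1,\dots,H_\kappa$ of $8r$ brokers each. Thus $n=N+24r+192r^2$.

The objects are $a,c,d,e_1,\dots,e_\kappa$, a set $B$ of $N(1-1/r)$ objects, and a set $Z$ that brings their number to $n$. Endowments outside $Z$ and preferences are as follows.

| Agent | Endowment outside $Z$ | Preference begins with |
|---|---|---|
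| $i\in M$ | $1/N$ of each object in $B$ | $a\succ B\succ c$ |
| $j$ | $1/N$ of each object in $B$ | $a\succ c\succ B$ |
| $k_s$ | $w$ of each of $a,d,c$ | $e_s\succ a\succ d\succ c$ |
| $h\in H_s$ | $3w=1/(8r)$ of $e_s$ | $a\succ B\succ e_s$ |

The set $B$ is ranked in a fixed order. Unlisted objects follow in a fixed order, with $Z$ last. The rest of each agent's unit endowment is spread evenly over $Z$. These remainders total $|Z|$, so $\omega$ is doubly stochastic.

**Every element of the weak core gives $j$ the amount $1-1/r$ of $a$.**

Let $p$ be IR. Outside $Z$, each agent receives the total amount that he owns, and he receives nothing worse than the worst object he owns there. Hence only sellers hold $d$, only sellers and $j$ hold $c$, and only $k_s$ and the members of $H_s$ hold $e_s$. Define

$$\sigma=1-\frac1r-p_{j,a},\qquad t_s=p_{k_s,e_s}+p_{k_s,a}-w,\qquad v_s=w-p_{k_s,c}.$$

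Seller $k_s$ holds $w+v_s-t_s$ of $d$. IR and the market-clearing conditions for $d$ and $c$ therefore give

$$0\le v_s\le w,\qquad0\le t_s\le w+v_s,\qquad\sum_st_s=\sum_sv_s=p_{j,c}\le\sigma\le1-\frac1r. \tag{4}$$

Suppose that $\sigma>0$.

*Choosing the sellers.* Let $q$ be the number of sellers with $t_s=2w$. They also have $v_s=w$. Discard these sellers, one seller with the largest $t_s$, and one with the largest $v_s$; the choices may overlap. Let $S$ be the set of remaining indices.

Each of the three numbers $\sum_{s\in S}t_s$, $\sum_{s\in S}v_s$ and $qw$ is less than $\sigma$. For the two sums, this holds because a largest term was discarded. For the third, it holds because $2qw\le\sigma$. By (4), each of the three is also at most $\sigma-qw$, and

$$\sigma-qw<1-2w-qw\le|S|w .$$

We can therefore choose $\lambda$ such that

$$\max\Big\{\sum_{s\in S}t_s,\ \sum_{s\in S}v_s,\ qw\Big\}<\lambda<\min\{\sigma,\ |S|w\}.$$

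For $s\in S$, choose $v'_s\in[v_s,w]$ with sum $\lambda$, taking $v'_s>v_s$ whenever $v_s<w$. Then $t_s<w+v'_s$. This follows from (4) when $v_s<w$, and from $t_s<2w$ when $v_s=w$. So we can also choose $t'_s\in(t_s,w+v'_s]$ with sum $\lambda$.

*Choosing the brokers.* The amount of $a$ and $B$ held by $H_s$ equals the amount of $e_s$ held by $k_s$, which is at most $3w$. For each $s\in S$, choose a broker $h_s\in H_s$ who holds at most $3w/(8r)$ of $a$ and $B$ together.

*Dividing the endowments.* The coalition consists of $j$ and the agents $k_s,h_s$ for $s\in S$. Give $j$ the amount $1-1/r-\lambda$ of $a$ and the amount $\lambda$ of $c$. This strictly improves him, because $\lambda<\sigma$. Give $k_s$

$$w+t'_s\ \text{ of } e_s,\qquad w+v'_s-t'_s\ \text{ of } d,\qquad w-v'_s\ \text{ of } c .$$

This strictly improves him, because $t'_s>t_s$ and $v'_s\ge v_s$. The coalition's supplies of $c$ and $d$ are now exactly used. Broker $h_s$ provides the amount $w+t'_s\le3w$ of $e_s$ and keeps the rest.

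What remains is a pool consisting of $j$'s endowment of $B$ and an amount

$$A=|S|w-\Big(1-\frac1r-\lambda\Big)\ge\frac1r-2w+(\lambda-qw)>\frac{11}{12r}$$

of $a$. The total size of the pool is $|S|w+\lambda=\sum_{s\in S}(w+t'_s)\le2$. Give $h_s$ a proportional slice of size $w+t'_s$. His amount of $a$ is then at least

$$\frac{wA}{2}>\frac{11w}{24r}>\frac{3w}{8r}.$$

This exceeds his former amount of $a$ and $B$ together, so he is strictly improved as well. The coalition strongly blocks $p$. Hence $\sigma=0$ throughout the weak core.

**Every member of $M$ strongly envies $j$.**

Each $i\in M$ has the same shares of $Z$ as $j$. All the rest of $j$'s assignment is $a$, whereas $i$ receives at most $1/r<1-1/r$ of $a$. Finally, $|M|=n-1-24r-192r^2\ge n-201r^2$. $\square$

### 4.4 Proof of the fourth statement

In each of the three economies, give $j$ the preference of the agents in $M$, and put $M^+=M\cup\{j\}$. Let $p$ be the outcome of a weak core mechanism at this profile.

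In the first two economies, everyone now ranks $c$ just above $Z$, so everyone keeps exactly one unit of $c$. Each member of $M^+$ receives at least one unit of $a$, and together they receive at most $|K|$ additional units. Hence at least $|M^+|-|K|=n-2|K|$ of them receive less than two units. This number is $n-6$ in the first economy and $n-6m$ in the second.

In the third economy, fewer than $r$ agents receive more than $1/r$ of $a$. So at least $N-r\ge n-201r^2$ members of $M^+$ receive at most $1/r$.

Let any one of the agents just counted report the original preference of $j$. Up to the names of the agents, the reported economy is the one analyzed above, with him in the role of $j$. The mechanism must give him $2/n$, $m/n$ or $1-1/r$ of $a$, respectively. His shares of $Z$ do not change, nor does his share of $c$ in the first two economies. Everything else he receives is his best object $a$. The new assignment therefore strictly dominates the old one under his true preference. $\square$

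### 4.5 Proof of the fifth and sixth statements

We use equilibria with slack (Mas-Colell, 1992), with prices in a ball as in Bergstrom (1976). Endowments are mixed with equal division, an idea also used by Echenique, Miralles and Zhang (2023) and Garg, Tröbst and Vazirani (2024). The mixing ensures that some assignment costs strictly less than an agent's budget, even if he owns only the cheapest objects. We give the argument in full.

Fix $\varepsilon>0$. For an assignment $x$, define

$$u_i(x)=\sum_{\ell=1}^{n-1}F_i(x,\ell),\qquad U_i^\varepsilon(x)=u_i(x)-\frac n\varepsilon\sum_{\ell=1}^{n-1}\max\{0,\ F_i(\omega_i,\ell)-F_i(x,\ell)\}.$$

The function $U_i^\varepsilon$ is continuous and concave, and $x\succ_i^{sd}y$ implies $U_i^\varepsilon(x)>U_i^\varepsilon(y)$. Agents with the same preference and endowment have the same function.

**Equilibria.**

Fix $\delta\in(0,1)$. Prices lie in $\mathcal P=\{P\in\mathbb R^n:\sum_oP_o=0,\ \|P\|_2\le1\}$. Agent $i$ maximizes $U_i^\varepsilon$ over the assignments $x$ satisfying

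$$P\cdot x\le(1-\delta)P\cdot\omega_i+1-\|P\|_2. \tag{5}$$

One unit of a cheapest object satisfies (5) strictly. This is clear for $P=0$. For $P\neq0$, we have $\min_oP_o<0$, so $\min_oP_o<(1-\delta)\min_oP_o\le(1-\delta)P\cdot\omega_i$. The budget correspondence is therefore continuous, and demand is upper hemicontinuous with nonempty, compact, convex values.

Let an auctioneer choose $P\in\mathcal P$ to maximize $P\cdot z$, where $z=\sum_ix_i-(1,\dots,1)$. Kakutani's theorem gives a fixed point $(x,P)$. The coordinates of $z$ sum to zero. If $z\ne0$, then $P=z/\|z\|_2$ and $P\cdot z>0$, whereas summing (5) gives $P\cdot z\le0$. So $z=0$, and $x$ is an allocation.

Averaging the assignments of agents with the same preference and endowment preserves feasibility and optimality. We obtain an equilibrium allocation $x^\delta$ satisfying ETE. It is sd-efficient: every assignment that strictly dominates $x_i^\delta$ costs strictly more than $x_i^\delta$, while all allocations have the same total cost. Equally endowed agents have the same budget set, so

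$$U_i^\varepsilon(x_i^\delta)\ge U_i^\varepsilon(x_j^\delta)\quad\text{whenever }\omega_i=\omega_j. \tag{6}$$

**The limit as $\delta\to0$.**

Let $p^\varepsilon$ be a limit point of $x^\delta$. It inherits ETE and (6), and (6) implies weak EENE. It also inherits sd-efficiency. Indeed, if an allocation $y\neq p^\varepsilon$ dominated $p^\varepsilon$ for all agents, then far enough along the subsequence, $x^\delta+(y-p^\varepsilon)/2$ would be an allocation dominating $x^\delta$.

We claim that no nonempty set $C$ of agents can divide its endowments into assignments $y_i$ such that

$$U_i^\varepsilon(y_i)>U_i^\varepsilon(p_i^\varepsilon)\quad\text{for all }i\in C. \tag{7}$$

Otherwise, for some small $\delta$, every $i\in C$ would have higher utility from $(1-\delta)y_i+\delta(1/n,\dots,1/n)$ than from $x_i^\delta$. This assignment would violate (5) at the equilibrium prices, giving $P\cdot y_i>P\cdot\omega_i$. Summing over $C$ contradicts $\sum_{i\in C}y_i=\sum_{i\in C}\omega_i$.

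It follows that $p^\varepsilon$ is not strongly blocked. Taking $C=\{i\}$ also gives $U_i^\varepsilon(p_i^\varepsilon)\ge U_i^\varepsilon(\omega_i)\ge0$. Since $u_i\le n$, the allocation is $\varepsilon$-IR. This proves the fifth statement.

**The limit as $\varepsilon\to0$.**

Let $p$ be a limit point of $p^\varepsilon$. It is IR, and it inherits ETE and sd-efficiency as above. Suppose that $C$ strongly blocks $p$ through assignments $y_i$. Each $y_i$ dominates $\omega_i$. So, for small $\varepsilon$ along the subsequence,

$$U_i^\varepsilon(y_i)=u_i(y_i)>u_i(p_i^\varepsilon)\ge U_i^\varepsilon(p_i^\varepsilon)\quad\text{for all }i\in C.$$

This is (7), which is impossible. Hence $p$ is in the weak core.

If all the inequalities (1) failed at $p$ for some equally endowed pair, they would all fail at some $p^\varepsilon$. That would contradict weak EENE of $p^\varepsilon$. So $p$ satisfies 1-EENE.

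**The weak core can exclude 2-EENE.**

Let $n\ge5$ and $O=\{a,b,c\}\cup Z$. We measure amounts in units of $1/48$.

| Agents | Endowment of $(a,b,c)$ | Preference |
|---|---|---|
| $i$ | $(21,24,3)$ | $a\succ Z\succ b\succ c$ |
| $j$ | $(21,24,3)$ | $a\succ c\succ b\succ Z$ |
| three sellers | $(2,0,14)$ each | $Z\succ b\succ a\succ c$ |
| $n-5$ others | $(0,0,0)$ | $Z\succ b\succ a\succ c$ |

The rest of each endowment is spread evenly over $Z$, which everyone ranks in a common order. The owners of $Z$ rank it at the top. In an IR allocation $p$, they therefore keep their shares of $Z$, and $i$ and $j$ receive none of it.

IR also gives $p_{i,c}\le3$ and $p_{j,c}\le27$. So the sellers together hold at least $18$ units of $c$, and at most $30$ units of $a$ and $b$. The two sellers who hold the least of $a$ and $b$ hold at most $20$ such units together, and at most $15$ each.

These two sellers and $j$ own $(25,24,31)$. They can give $(25,0,23)$ to $j$ and divide $(0,24,8)$ into two bundles of $16$ units, so that each seller receives more $b$ than he previously held of $a$ and $b$ together. This strongly blocks $p$ if $p_{j,a}<25$.

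Every element of the weak core thus has $p_{j,a}\ge25>23\ge p_{i,a}$. Since neither agent holds any of $Z$, inequality (1) fails for $\ell=1,\dots,n-2$. This completes the proof of the sixth statement. $\square$
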